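# Marginal Overlap Determines the Recoverability and the Minimax Rate of Causal Effects under Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $E[Y\mid do(X)]$ from a selected sample and external covariate data when selection may be a deterministic rule. Part of the population then has no chance of being sampled, and the usual positivity assumption fails. We let the outcome regression be a sum of unknown functions of possibly overlapping blocks of variables. For every convex selection region, we prove that the causal effect is recoverable if and only if positivity holds for each block separately. For log-concave selected covariates, we determine the minimax rate up to logarithmic factors. It is the rate of the hardest single block when all other blocks are known. A two-step regression with a fixed ridge penalty attains this rate without knowledge of the selection mechanism. For a threshold on the sum of $d$ independent standard Gaussian covariates and interactions of order $k$, the exponent for a Gaussian randomized intervention is $\min\{1/2,\,1-k/d\}$. Root-$n$ recovery is therefore possible even when most of the population can never be selected.

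**Keywords:** Causal Inference, Selection Bias, Positivity, Extrapolation, Minimax Rates

## 1 Introduction

Many samples are selected by a rule. As a running example, take a lender who approves exactly those applicants whose score passes a cutoff, where the score combines income, spending and other covariates. Repayment is never observed on the other side of the cutoff. External data can show how many applicants are there, but no reweighting of the approved applicants reproduces their joint distribution.

Hafer and Marx (2025) recover $E[Y\mid do(X)]$ under selection bias and confounding by a two-step regression (TSR). The first step regresses $Y$ on the treatment and on proxies in the selected sample. The second step averages this regression using external data. The average requires the regression function throughout the population, whereas the selected sample shows it only where selection is possible. Most of their simulations do select by a threshold, and TSR succeeds there because its polynomial features contain the truth. They point to extrapolation as an obstacle to more flexible first steps, and leave such estimators to future work.

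If the feature maps of TSR are made arbitrarily rich, only one restriction remains: the regression is a sum of functions of blocks of variables. We ask whether this restriction alone can replace positivity, and at what statistical cost. We allow overlapping blocks, so that interactions of any prescribed pattern are included. Our contributions are as follows.

- For any convex selection region, the effect is recoverable exactly when the selected sample covers the target distribution on each block (Theorem 1).
- For log-concave selected covariates, the sample controls the regression almost as well as if its density were the *minimum of its block marginals* (Theorem 2). This minimum can be large where the joint density is zero. No smoothness is required.
- We determine the minimax rate up to logarithmic factors and show that a ridge version of TSR attains it (Theorem 3).
- For Gaussian covariates and a threshold, the exponent is a ratio of two variances (Corollary 3). In three of the designs of Hafer and Marx, this ratio equals $1/2$, $1/10$ and $1/12$.

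## 2 Related Work

Graphical conditions for recovery from selection bias were given by Bareinboim et al. (2014) and Correa et al. (2019). Regression estimators were proposed by Boeken et al. (2023), de Aguas et al. (2025) and Hafer and Marx (2025). These results need a positive selection probability or a parametric regression. Qiu et al. (2026), building on Cai et al. (2025), allow deterministic selection for distributions with polynomial log-densities. Kalavasis et al. (2024) prove transfer inequalities for polynomials without bounded density ratios. A polynomial is determined by its values on any open set, while the functions considered here are not.

Weak overlap is known to slow down estimation (Khan and Tamer 2010), and joint overlap becomes restrictive as covariates are added (D'Amour et al. 2021). The minimax risk of a linear functional is governed by a modulus of continuity (Donoho 1994). Hirshberg et al. (2019), Armstrong and Kolesár (2021) and Mou et al. (2023) developed this approach for treatment effects, the last explicitly without overlap. Our reduction of the risk of ridge regression to a modulus follows these works. Our contribution is to evaluate the modulus.

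The classical theory of interaction models assumes a density bounded below on a box (Stone 1994). For additive models, Guo and Zhang (2022) and Dong and Ma (2023) obtain stability bounds under Gaussian-type designs, and the latter also treat discrete designs. Lachapelle et al. (2023) and Zhang et al. (2024) use additivity to extrapolate beyond the observed support. For disjoint blocks, the qualitative content of Theorem 1 is thus essentially known. We are not aware of an earlier result that reduces the minimax rate to marginal overlap for general interaction patterns or general log-concave designs.

Closedness of sums of ridge functions on bounded domains was studied by Petersen et al. (1979) and Boman (1984). Our Lemma 1 is a finite-difference analogue of the Newton formula for Kergin interpolation (Kergin 1980; Micchelli and Milman 1980).

## 3 Recoverability without Positivity

We fix the setting in Section 3.1, characterize recoverability in Section 3.2, and make the characterization quantitative in Section 3.3. Full proofs are in Appendix A.

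### 3.1 Preliminaries and Notation

Let $W=(X,Z^+,Z^-)\in\mathbb R^d$, with $d\ge2$. Here $X$ is a scalar treatment, $Z^+$ contains non-descendants of $X$, and $Z^-$ contains descendants. The selected dataset $\mathcal S$ consists of $n\ge2$ independent draws of $(W,Y)$ given $S=1$. The external dataset $\mathcal D$ records $W$ in the population. It may be independent of $\mathcal S$ or contain its units. We use the structural conditions of Hafer and Marx.

**Assumption 1.** $Y$ is independent of $S$ given $W$, and $Z^+$ blocks all backdoor paths from $X$ to $Y$.

Write $f(w)=E[Y\mid W=w]$. Backdoor adjustment and iterated expectations give

$$E[Y\mid do(X=x)]=\theta(f):=\int f\,dQ,\qquad Q=\delta_x(dx')\,P(dz^+)\,P(dz^-\mid x,z^+).\tag{1}$$

We call this a *hard* intervention. A *randomized* intervention draws $x$ from a specified density, and $Q$ is the corresponding mixture. We assume that $Q$ is well defined by the population law of $W$, as it is when that law has a regular positive density. Our results also apply when $Q$ is the population law itself, in which case $\theta(f)=E[Y]$.

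Let $P_S$ be the law of $W$ given $S=1$, with density $p$. Assumption 1 identifies $f$ only $P_S$-almost everywhere. For $A\subseteq\{1,\dots,d\}$, we write $w_A$ for a subvector, $K_A$ for the projection of a set $K$, and $p_A$, $P_{S,A}$, $Q_A$ for marginals. We put $\langle w\rangle=1+|w|$.

**Assumption 2.** For a known family $\mathcal A$ of $m$ blocks that covers $\{1,\dots,d\}$, the regression belongs to

$$\mathcal F_{\mathcal A}=\Big\{w\mapsto\sum_{A\in\mathcal A}f_A(w_A):\ f_A\text{ measurable}\Big\}.$$

TSR corresponds to the three blocks $X$, $Z^+$ and $Z^-$. Interactions of order $k$ correspond to all blocks of size $k$.

**Recoverability.** The effect is *recoverable* in a class of models if any two of them with the same selected law and the same external law have the same effect. Throughout, we fix the law of $(W,S)$ and let the outcome mechanism vary. Every $f$ is realized under Assumption 1 by generating $Z^+,X,Z^-,S$ in this order and setting $Y:=f(W)+\xi$, with independent standard normal $\xi$.

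### 3.2 Recovering from Selection on a Convex Region

The following identity expresses $f$ outside a convex set through its values inside.

**Lemma 1.** *Let $K\subseteq\mathbb R^d$ be convex, $E\subseteq\mathbb R^d$ and $0<\delta\le1$. Suppose that for each $A\in\mathcal A$ there is a vector $h^A$ with zero $A$-coordinates such that*

$$E+\lambda h^A\subseteq K\qquad\text{for all }\lambda\in[1-\delta,1].$$

*Then there are finitely many vectors $b_j$ and numbers $c_j$, with $E+b_j\subseteq K$ and $\sum_j|c_j|\le C_m\delta^{-(m-1)}$, such that*

$$f(w)=\sum_jc_j\,f(w+b_j)\qquad\text{for all }f\in\mathcal F_{\mathcal A},\ w\in\mathbb R^d.$$

*In particular, $\|f\|_{L^2(E)}\le C_m\delta^{-(m-1)}\|f\|_{L^2(K)}$ for measurable $E$. The constant $C_m$ depends only on $m$.*

In the running example, a rejected applicant needs one approved counterpart per block, who agrees with the applicant on that block. The counterparts may be far from the applicant and from each other. The formula uses only points near their convex hull.

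**Theorem 1.** *Let Assumptions 1 and 2 hold, with continuous $Q$-integrable components. Suppose that $p$ is positive on an open convex set $K$ and vanishes almost everywhere outside it. Then the effect is recoverable if and only if*

$$\operatorname{supp}Q_A\subseteq\operatorname{supp}P_{S,A}\qquad\text{for every }A\in\mathcal A.\tag{2}$$

***Proof Sketch:*** *Apply Lemma 1 to the difference of two regressions that agree on $K$. If (2) fails, change one component on the part of its block that is never sampled.*

For bounded covariates, a strict form of (2) means that the missing region costs only a constant factor.

**Corollary 1.** *Let $\Omega$ be a compact box with nonempty interior, and let $K=\Omega\cap O$ with $O$ open and convex. If $p$ is bounded away from zero on $K$ and $K_A=\Omega_A$ for every block, then $\|f\|_{L^2(\Omega)}\le C\|f\|_{L^2(P_S)}$ for all $f\in\mathcal F_{\mathcal A}$.*

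For example, let $W$ be uniform on $[0,1]^d$, let $Q$ have support $[0,1]^d$, and select when $\sum_jW_j<t$. With interactions of order $k$, the effect is recoverable exactly when $t\ge k$, and Corollary 1 applies when $t>k$. The selected fraction is at most $t^d/d!$.

### 3.3 Extrapolation under Log-Concave Selection

With unbounded covariates, condition (2) often holds although some values of a block are rarely selected. To quantify this, we use a shape condition.

**Assumption 3.** The density $p$ lies between two positive constant multiples of a log-concave density.

This holds when the population density and the selection probability are both log-concave. It covers linear structural equations for $W$ with Gaussian, logistic or Laplace errors. Selection may combine any number of convex eligibility rules with probit or logistic factors, and with any further factor bounded away from zero. We place the origin in the interior of the support of $p$.

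**Theorem 2.** *Under Assumption 3, there is a constant $C$ such that for all $f\in\mathcal F_{\mathcal A}$ and $0<\epsilon\le1/2$,*

$$\int f\big((1-\epsilon)w\big)^2\ \min_{A\in\mathcal A}p_A(w_A)\,dw\ \le\ C\epsilon^{-(4m+3d)}\int f(w)^2\,p(w)\,dw.\tag{3}$$

***Proof Sketch:*** *For each block, choose a point of high density that agrees with $w$ on that block. By log-concavity, the density stays high on the convex hull of these points. A slight contraction towards the origin provides the room that Lemma 1 needs.*

**Remark.** Some shape condition is necessary. If $(X,Z)$ is standard normal and $S=\mathbf 1\{XZ>0\}$, selection changes neither marginal, yet $\operatorname{sign}(X)-\operatorname{sign}(Z)$ vanishes on the selected region. The contraction is also necessary. For the standard normal density $\varphi$, we have $\int\min\{\varphi(x),\varphi(z)\}\,dz\ge2|x|\varphi(x)$, so no finite constant works at $\epsilon=0$, even without selection.

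## 4 A Nonparametric Two-Step Regression Estimator

Fix an integer $s>\max_A|A|/2$ and a growth exponent $\nu\ge0$. Define

$$\|f\|_{\mathcal H}^2=\inf\Big\{\sum_{A\in\mathcal A}\sum_{|\alpha|\le s}\int|\partial^\alpha f_A(u)|^2\langle u\rangle^{-2\nu}du:\ f=\sum_Af_A\Big\},$$

using continuous representatives. By Sobolev embedding, the functions of finite norm form a reproducing kernel Hilbert space $\mathcal H$, and

$$|f(w)|\le C\langle w\rangle^\nu\|f\|_{\mathcal H}.\tag{4}$$

For large $\nu$, this space contains the polynomial models of Hafer and Marx.

Let $\hat Q$ be an estimate of $Q$ computed from the covariates in $\mathcal D$. The two steps are

$$\hat f=\arg\min_{g\in\mathcal H}\ \sum_{i\in\mathcal S}\big(Y_i-g(W_i)\big)^2+\|g\|_{\mathcal H}^2,\qquad\hat\theta=\int\hat f\,d\hat Q.\tag{5}$$

The penalty does not depend on $n$ or on the selection mechanism. Only the block marginals of $\hat Q$ are used.

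**The second step.** Its error is measured by $\Delta=\sup_{\|g\|_{\mathcal H}\le1}|\int g\,d(\hat Q-Q)|$. If $Z^-$ is empty and $\hat Q$ uses the empirical law of $Z^+$, then $\Delta=O_P(|\mathcal D|^{-1/2})$, because it is the error of a sample mean in $\mathcal H$. By (4), the same order holds when $W$ is Gaussian and $\hat Q$ is obtained from its estimated mean and covariance.

### 4.1 Analysis of the Risk

Let $\mathcal V$ be $\mathbb R^d$ for a randomized intervention and the hyperplane $\{X=x\}$ for a hard one.

**Assumption 4.** $Q$ has a positive, continuously differentiable density $q$ on $\mathcal V$, with $q(w)\le Ce^{-c|w|}$ and $|\nabla\log q(w)|\le C\langle w\rangle^b$ for some $b\ge0$. For a hard intervention, $x$ is interior to the support of $X$ under $P_S$.

Let $\mathcal R_n$ be the minimax root mean squared error for $\theta(f)$ over all models with $\|f\|_{\mathcal H}\le1$ and $\operatorname{Var}(Y\mid W)\le1$. The competing estimators may know $Q$ and the law of $(W,S)$. Put

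$$\gamma_A=\begin{cases}\frac12-\frac1{4s}&\text{if the intervention is hard and }A\text{ contains }X,\\[2pt] \frac12&\text{otherwise,}\end{cases}\qquad\gamma=\min_A\gamma_A.$$

The rate $n^{-\gamma}$ is the benchmark under good overlap. Define

$$r_n=\max_{A\in\mathcal A}\ \sup_{w\in\mathcal V}\ \frac{q(w)}{\big(1+n\,p_A(w_A)\big)^{\gamma_A}}.\tag{6}$$

Selection enters $r_n$ only through the block marginals $p_A$.

**Theorem 3.** *Under Assumptions 1–4, the following hold with constants that do not depend on $n$.*

1. *The minimax risk satisfies*
$$c\,r_n(\log n)^{-C}\ \le\ \mathcal R_n\ \le\ C\,r_n(\log n)^{C}.$$
*The lower bound holds even when, for a suitable block, all other components are known.*
2. *Uniformly over the same models, the estimator (5) satisfies*
$$E(\hat\theta-\theta(f))^2\le C\,r_n^2(\log n)^{C}+C\,E\Delta^2.$$
3. *Suppose that for some $\beta>\gamma$,*
$$q(w)\le C\,p_A(w_A)^\beta\qquad\text{for all }w\in\mathcal V,\ A\in\mathcal A.\tag{7}$$
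*Then $\mathcal R_n\asymp n^{-\gamma}$ and $E(\hat\theta-\theta(f))^2\le Cn^{-2\gamma}+C\,E\Delta^2$.*

***Proof Sketch:*** *The bias and variance of (5) are bounded by the largest value of $\theta$ among smooth functions that are of size $n^{-1/2}$ on the selected population. A local form of Theorem 2 bounds such functions throughout $\mathcal V$. For the lower bound, we add a small bump to one component.*

Thus, having to separate the components on a distorted and incomplete support costs at most a logarithmic factor.

### 4.2 Introducing Other First-Step Learners

For randomized interventions, the extrapolation step uses no smoothness. It therefore applies to any learner that respects the blocks. Examples are sums of neural networks on the blocks and, for interactions of order $k$, ensembles of trees of depth $k$.

**Corollary 2.** *Let Assumptions 3 and 4 hold with $\mathcal V=\mathbb R^d$, and let (7) hold with $\beta>1/2$. For all $f,\tilde f\in\mathcal F_{\mathcal A}$ with $|\tilde f-f|\le\langle w\rangle^\nu$,*

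$$\int|\tilde f-f|\,dQ\le C\,\|\tilde f-f\|_{L^2(P_S)}.$$

The regression error on the selected population then bounds the error of the causal effect, even if $Q$ puts most of its mass outside the selected region.

## 5 Examples with Threshold Selection

Let $W$ be a nondegenerate Gaussian vector and $S=\mathbf 1\{I\le t\}$. The score $I$ is a linear function of $W$, possibly with independent Gaussian noise added. Let $Q$ be a nondegenerate Gaussian law on $\mathcal V$, as it is for a hard intervention or a normally distributed dose. Suppose that $\operatorname{Var}(I\mid W_A)>0$ for every block, and put

$$\kappa_A=\frac1{\lambda_{\max}\big(\operatorname{Cov}(W_A\mid I)^{-1}\operatorname{Cov}_Q(W_A)\big)},\qquad\kappa=\min_A\kappa_A,$$

with $1/0=\infty$.

**Corollary 3.** *In this setting, $\mathcal R_n=n^{-\min\{\gamma,\kappa\}+o(1)}$. If $\kappa>\gamma$, then $\mathcal R_n\asymp n^{-\gamma}$.*

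For a block consisting of one variable $Z$, the exponent is $\kappa_A=\operatorname{Var}(Z\mid I)/\operatorname{Var}_Q(Z)$. If the intervention leaves the covariance of a block unchanged, then $\kappa_A=1-R_A^2$, where $R_A^2$ is the share of the variance of the score that the block explains. The exponent does not depend on the cutoff $t$.

**A phase transition at one half.** Consider $E[Y]$, or a randomized intervention that preserves all block covariances. Root-$n$ estimation is possible if every block explains less than half of the variance of the score. It is impossible if some block explains more than half. For $d$ independent standard normal covariates, $I=\sum_jW_j$, a dose of unit variance and interactions of order $k<d$, we obtain

$$\mathcal R_n=n^{-\min\{1/2,\ 1-k/d\}+o(1)}.$$

For $k=d$, the effect is not recoverable, by Theorem 1.

**The designs of Hafer and Marx.** The table applies our results to four of their designs, with the polynomials replaced by unknown additive components. Its entries are exact calculations. All noise variables and $U$ have unit variance.

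| Design | Covariates | Selection | $\kappa$ |
|---|---|---|---|
| Section 5.1 | $X,Z^+$ independent with unit variance | $X+Z^+<-2$ | $1/2$ |
| Example 1 | $\operatorname{Var}Z=1$, $X=2Z+\varepsilon_X$ | $X+Z<-5$ | $1/10$ |
| Section 5.3 | $Z^+=2U+\varepsilon_1$, $X=Z^++\varepsilon_2$, $Z^-=X+2U+2\varepsilon_3$ | $X+Z^->5$ | $1/12$ |
| Example 3 | Gaussian | $Z_A^+>0$ and $X<2.5$ | not recoverable |

In the third row, $\operatorname{Var}(Z^-\mid I)=2/3$ and $\operatorname{Var}_Q(Z^-)=8$, while the block $Z^+$ has the larger exponent $11/60$.

In the first design, a hard intervention is estimated at the benchmark rate $n^{-\gamma}$, although half of the population is never selected. In the next two, no estimator improves on the exponents $1/10$ and $1/12$, however large $s$ is. Fast convergence in those two designs therefore rests on the parametric form.

## 6 Conclusion

We studied two-step regression when the selection probability may vanish. For convex selection regions, positivity on each block is necessary and sufficient for recovery. For log-concave designs, the block marginals also determine the minimax rate, and a ridge version of TSR attains it.

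**Limitations and Future Work:** We assume that selection is independent of the outcome given the covariates, and that the block structure holds in the whole population. The latter cannot be checked outside the selected region. The dimension is fixed, and our constants may grow quickly with it. When (7) fails, we determine the rate only up to powers of $\log n$. Our lower bounds concern $E[Y\mid do(X)]$ itself. A contrast between two doses can be easier, since components that involve only $Z^+$ cancel. Exact logarithmic factors and non-convex selection rules remain open.

## Appendix A Theoretical Details

Positive constants $c,C$ may change from line to line. They depend only on $p,q,\mathcal A,s,\nu$ and, where relevant, $\beta$. We write $B(w,r)$ for a closed Euclidean ball.

### A.1 Recoverability Proofs

**Proof of Lemma 1.** Number the blocks $1,\dots,m$, with vectors $h^1,\dots,h^m$. Let $N=\lceil m^2/\delta\rceil$, and let $T_i$ be translation by $h^i/N$. These operators commute, and $1-T_i$ annihilates the $i$-th component of $f$. Hence

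$$\prod_{i=1}^m(1-T_i)\,f=0.\tag{8}$$

Let $H_j(t_1,\dots,t_k)$ be the sum of all monomials of degree $j$. Let $G_j(t_1,\dots,t_k)$ be the sum of all monomials of degree at most $j$, with $G_j=1$ when $k=0$. Split the monomials of $G_j(t_1,\dots,t_{k+1})$ once by whether they contain $t_{k+1}$, and once by whether they have degree $j$. Comparing the two splittings gives

$$G_j(t_1,\dots,t_k)=H_j(t_1,\dots,t_{k+1})+(1-t_{k+1})\,G_{j-1}(t_1,\dots,t_{k+1}).$$

Starting from $j=N$ and $k=0$, and applying this $m$ times, we obtain

$$1=\sum_{k=0}^{m-1}H_{N-k}(t_1,\dots,t_{k+1})\prod_{i\le k}(1-t_i)\ +\ G_{N-m}(t_1,\dots,t_m)\prod_{i\le m}(1-t_i).$$

Substitute $t_i=T_i$ and apply both sides to $f$. The last term vanishes by (8). Expanding the remaining sum expresses $f$ as a combination of its translates. The absolute values of the coefficients sum to at most

$$\sum_{k<m}2^k\binom Nk\le m(2N)^{m-1}\le C_m\delta^{-(m-1)}.$$

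Each translation has the form $b=\sum_in_ih^i/N$, where $n_i\ge0$ and $e:=N-\sum_in_i\in\{0,\dots,m-1\}$. Choose $l$ with $n_l$ maximal, so that $n_l+e\ge N/m$. Then

$$b=\sum_{i\ne l}\frac{n_i}N\,h^i+\frac{n_l+e}N\,\lambda h^l,\qquad\lambda=\frac{n_l}{n_l+e}\ge1-\frac{m^2}N\ge1-\delta.$$

For $w\in E$, the point $w+b$ is therefore a convex combination of points of $K$. The $L^2$ bound follows from Minkowski's inequality. ∎

**Proof of Theorem 1.** Suppose that (2) holds, and let $g$ be the difference of two regressions with the same selected law. By continuity, $g=0$ on $K$.

Let $w$ satisfy $w_A\in K_A$ for every block. Choose $v^A\in K$ with $v^A_A=w_A$. Since $K$ is open, Lemma 1 applies with $E=\{w\}$, $h^A=v^A-w$ and small $\delta$. Thus $g(w)=0$.

Now let $w\in\operatorname{supp}Q$ and fix $w^0\in K$. By (2), $w_A$ lies in the closure of the open convex set $K_A$. For $0<\epsilon<1$, each block of $(1-\epsilon)w+\epsilon w^0$ therefore lies in $K_A$. Letting $\epsilon\to0$ gives $g(w)=0$, and hence $\theta(g)=0$.

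If (2) fails for $A$, there is a smooth compactly supported $g_A\ge0$ that vanishes on $K_A$ and has $\int g_A\,dQ_A>0$. The regressions $f$ and $f+g_A$ give the same data and different effects. ∎

**Proof of Corollary 1.** Fix $w\in\Omega$ and choose $v^A\in K$ with $v^A_A=w_A$. Since $O$ is open, we may take the other coordinates of $v^A$ in the interiors of their intervals. Lemma 1 then applies with $h^A=v^A-w$, a small $\delta$, and a small relative neighbourhood $E$ of $w$ in $\Omega$. Finitely many such neighbourhoods cover $\Omega$. ∎

### A.2 The Extrapolation Inequality

The inequalities below are unaffected by bounded factors in $p$, so we treat $p$ as log-concave. We use three standard facts:

- $p(w)\le Ce^{-c|w|}$ for all $w$.
- $p\ge c$ on $B(0,3\rho)$ for some $0<\rho\le1$.
- The marginals $p_A$ are log-concave (Prékopa 1973).

In particular, each $p_A$ has exponential tails and is bounded away from zero on $B(0,\rho)$.

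**Lemma 2.** *Let $\emptyset\ne\mathcal B\subseteq\mathcal A$, $y\in\mathbb R^d$ and $0<\epsilon\le1/2$. Suppose that $t=\min_{A\in\mathcal B}p_A(y_A)>0$, and put $L=2+|y|+|\log t|$. There is a set $K$, with enlargement $K^+=K+B(0,\epsilon\rho)$, such that*

$$K^+\subseteq B(0,CL),\qquad p\ge c\,t^{1-\epsilon}L^{-d}\ \text{ on }K^+,\tag{9}$$

$$\|g\|_{L^2(B((1-\epsilon)y,\ \epsilon\rho))}\le C(L/\epsilon)^{m-1}\|g\|_{L^2(K)}\qquad\text{for all }g\in\mathcal F_{\mathcal B}.\tag{10}$$

**Proof.** For $A\in\mathcal B$, the integral of $p$ over the fibre $\{v:v_A=y_A\}$ is at least $t\ge e^{-L}$. By the exponential bound, the part with $|v|>CL$ contributes at most $t/2$ when $C$ is large. The rest of the fibre has volume at most $CL^d$. It therefore contains a point $v^A$ with $p(v^A)\ge ctL^{-d}$.

Let $V$ be the convex hull of these points. By log-concavity, $p\ge ctL^{-d}$ on $V$. Put

$$K=(1-\epsilon)V+B(0,2\epsilon\rho).$$

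Every point of $K^+$ has the form $(1-\epsilon)v+\epsilon u$ with $v\in V$ and $|u|\le3\rho$. Its density is at least $p(v)^{1-\epsilon}p(u)^\epsilon$, which proves (9).

For (10), apply Lemma 1 to $\mathcal B$, with $E=B((1-\epsilon)y,\epsilon\rho)$ and $h^A=(1-\epsilon)(v^A-y)$. Since $|h^A|\le CL$, its hypothesis holds with $\delta=c\epsilon/L$. ∎

**Proof of Theorem 2.** Write $t(y)=\min_Ap_A(y_A)$. Since the blocks cover all coordinates, $t(y)\le Ce^{-c|y|}$. Hence $t^\epsilon\le Ce^{-c\epsilon L}$. Lemma 2 with $\mathcal B=\mathcal A$ gives

$$\begin{aligned}t(y)\int_{B((1-\epsilon)y,\,\epsilon\rho)}f^2&\le C(L/\epsilon)^{2m-2}L^d\,t^\epsilon\int f^2p\\&\le C\epsilon^{-(4m+d)}e^{-c\epsilon|y|}\int f^2p.\end{aligned}$$

Tile $\mathbb R^d$ by cubes of diameter $\epsilon\rho$. In each cube on which $t$ is not identically zero, choose $y$ with $t(y)$ at least half the supremum of $t$ over the cube. After a change of variables, the contribution of the cube to the left side of (3) is at most a constant times the left side above. Finally, the sum of $e^{-c\epsilon|y|}$ over the cubes is at most $C\epsilon^{-2d}$. ∎

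### A.3 The Modulus of Continuity

For a hard intervention, Assumption 4 lets us place the origin on $\mathcal V$, so that $x=0$. Define

$$L_A(y)=2+|y|+\min\{|\log p_A(y_A)|,\ \log n\},\qquad\bar r_n=\max_A\sup_{y\in\mathcal V}\frac{L_A(y)^{C_0}\,q(y)}{(1+np_A(y_A))^{\gamma_A}},$$

where $C_0$ is a sufficiently large constant. In this subsection, $n$ may be any real number with $n\ge2$.

**Lemma 3.** *If $\|f\|_{\mathcal H}\le1$ and $\int f^2\langle w\rangle^{-2\nu}p\le1/n$, then $\int|f|\,dQ\le C\bar r_n$. If $\mathcal V=\mathbb R^d$, the first hypothesis may be replaced by $f\in\mathcal F_{\mathcal A}$ and $|f|\le\langle w\rangle^\nu$. Moreover, $\bar r_n\le Cr_n(\log n)^C$, and $\bar r_n\le Cn^{-\gamma}$ under (7).*

**Proof.** *Step 1: localization.* For $j=0,1,\dots$, put $\epsilon=(j+2)^{-b-1}$ and $\delta=\epsilon\rho/2$. Cover the shell $\{w\in\mathcal V:j\le|w|<j+1\}$ by at most $C(j+2)^C$ balls of $\mathcal V$, of radius $\delta$ and with centres in the shell.

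Fix one such ball $E_0$, with centre $w$, and let $y=w/(1-\epsilon)\in\mathcal V$. The points of $E_0$ are within distance $C\epsilon(j+2)$ of $y$. Assumption 4 therefore gives $q\le Cq(y)$ on $E_0$. For every block, $j+2\le L_A(y)$, so $1/\epsilon$ and $1/\delta$ are bounded by constant multiples of powers of $L_A(y)$.

Let $A$ minimize $p_A(y_A)$, with minimum $t$. We claim that

$$\|f\|_{L^2(B(w,\epsilon\rho))}\le CL_A(y)^C(1+nt)^{-1/2}.\tag{11}$$

If $nt<1$, this follows from the growth bound on $f$. If $nt\ge1$, then $L\le CL_A(y)$ in Lemma 2. By (9) and the boundedness of $t$, we have $\|f\|^2_{L^2(K^+)}\le CL^{d+2\nu}/(nt)$. Now (10) gives (11).

*Step 2: restriction to the hyperplane.* This step is needed only for a hard intervention. Let $\mathcal B$ be the family of blocks that contain $X$. Let $A'$ minimize $p_{A'}(y_{A'})$ over $\mathcal B$, with minimum $t'$. For $|\tau|\le2\delta$, the difference

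$$D_\tau f(x',z)=f(x'+\tau,z)-f(x',z)$$

belongs to $\mathcal F_{\mathcal B}$. For the sets that Lemma 2 provides for $\mathcal B$, we have $\|D_\tau f\|_{L^2(K)}\le2\|f\|_{L^2(K^+)}$. The argument for (11) therefore gives, on $E=[-\delta,\delta]\times E_0\subseteq B(w,\epsilon\rho)$,

$$\|D_\tau f\|_{L^2(E)}\le CL_{A'}(y)^C(1+nt')^{-1/2}.$$

Let $\bar f(z)$ be the average of $f(x',z)$ over $x'\in[-\delta,\delta]$, and put $g=f-\bar f$. Then

$$\|\bar f\|_{L^2(E_0)}\le\delta^{-1/2}\|f\|_{L^2(E)},\qquad\|g\|_{L^2(E)}\le2\sup_{|\tau|\le2\delta}\|D_\tau f\|_{L^2(E)},$$

and $\|\partial_X^sg\|_{L^2(E)}=\|\partial_X^sf\|_{L^2(E)}\le C\langle w\rangle^\nu$.

For $0<h\le\delta$, the rescaled Sobolev inequality on $[-h,h]$, integrated over $E_0$, reads

$$\|g(0,\cdot)\|^2_{L^2(E_0)}\le Ch^{-1}\|g\|^2_{L^2(E)}+Ch^{2s-1}\|\partial_X^sg\|^2_{L^2(E)}.$$

Choosing $h=\delta(1+nt')^{-1/(2s)}$ yields

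$$\|g(0,\cdot)\|_{L^2(E_0)}\le CL_{A'}(y)^C(1+nt')^{-\gamma_{A'}}.$$

The remaining part $\bar f$ is controlled by (11).

*Step 3: summation.* For both kinds of intervention, the Cauchy–Schwarz inequality and $\gamma_A\le1/2$ now give

$$\int_{E_0}|f|\,dQ\le Cq(y)\max_A\frac{L_A(y)^{C_1}}{(1+np_A(y_A))^{\gamma_A}}\le C(j+2)^{C_1-C_0}\,\bar r_n,$$

where $C_1$ does not depend on $C_0$. For large $C_0$, the sum over all balls and shells is at most $C\bar r_n$.

*Step 4: the size of $\bar r_n$.* Taking $w=0$ in (6) shows that $r_n\ge cn^{-1/2}$. By the exponential decay of $q$, points with $|y|>C\log n$ contribute at most $C/n$ to $\bar r_n$. At all other points, $L_A(y)\le C\log n$. Thus $\bar r_n\le Cr_n(\log n)^C$.

Under (7), we have $L_A\le C(1+|\log q|)$ and

$$(1+np_A)^{-\gamma_A}\le(np_A)^{-\gamma}\le Cn^{-\gamma}q^{-\gamma/\beta}.$$

Since $q$ is bounded and $\gamma<\beta$, the function $(1+|\log q|)^{C_0}q^{1-\gamma/\beta}$ is bounded. Hence $\bar r_n\le Cn^{-\gamma}$. ∎

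**Proof of Corollary 2.** Let $e=\|\tilde f-f\|_{L^2(P_S)}$. If $0<e^2\le1/2$, apply Lemma 3 to $\tilde f-f$ with $n=e^{-2}$. If $e=0$, let $n\to\infty$. If $e^2>1/2$, the claim follows from $\int\langle w\rangle^\nu dQ<\infty$. ∎

### A.4 Bias, Variance and the Lower Bound

**Proof of Theorem 3.** *Upper bounds.* Let $\phi(w)\in\mathcal H$ represent evaluation at $w$, and write $\phi_i=\phi(W_i)$. Inner products and norms in this part are those of $\mathcal H$. Put

$$v=\int\phi\,dQ,\qquad\hat v=\int\phi\,d\hat Q,\qquad M=\mathrm{Id}+\sum_i\phi_i\otimes\phi_i.$$

Then $\Delta=\|\hat v-v\|$, which we may assume finite. With $\xi_i=Y_i-f(W_i)$, the normal equations give

$$\hat f-f=M^{-1}\Big(\sum_i\xi_i\phi_i-f\Big).$$

Condition on all covariates and selection indicators. By Assumption 1, the $\xi_i$ are then independent, with mean zero and variance at most one. The conditional squared bias plus variance of $\langle\hat v,\hat f-f\rangle$ is at most

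$$\|M^{-1}\hat v\|^2+\sum_i\langle M^{-1}\hat v,\phi_i\rangle^2=\langle\hat v,M^{-1}\hat v\rangle\le2\langle v,M^{-1}v\rangle+2\Delta^2.$$

Since also $|\langle\hat v-v,f\rangle|\le\Delta$, we obtain

$$E(\hat\theta-\theta(f))^2\le4E\langle v,M^{-1}v\rangle+6E\Delta^2.\tag{12}$$

For any numbers $a_i$ and any $g\in\mathcal H$, we have $\langle v,g\rangle=\sum_ia_ig(W_i)+\langle v-\sum_ia_i\phi_i,g\rangle$. Applying the Cauchy–Schwarz inequality with $g=M^{-1}v$ gives

$$\langle v,M^{-1}v\rangle\le\sum_ia_i^2+\Big\|v-\sum_ia_i\phi_i\Big\|^2.$$

Let $\pi=(1+\|\phi\|^2)^{-1}$, $\bar M=\mathrm{Id}+nE_{P_S}[\pi\,\phi\otimes\phi]$ and $g_0=\bar M^{-1}v$. Choose $a_i=\pi(W_i)g_0(W_i)$. Then $E\sum_ia_i\phi_i=v-g_0$. By independence,

$$\begin{aligned}E\langle v,M^{-1}v\rangle&\le nE_{P_S}\big[\pi^2g_0^2(1+\|\phi\|^2)\big]+\|g_0\|^2=\langle v,\bar M^{-1}v\rangle\\&=\sup\Big\{\theta(g)^2:\ \|g\|^2+n\int g^2\pi\,p\le1\Big\}.\end{aligned}$$

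By (4), $\pi\ge c\langle w\rangle^{-2\nu}$. Lemma 3 therefore bounds the supremum by $C\bar r_n^2$. Together with (12), this proves the bounds for $\hat\theta$ in parts 2 and 3. Taking $\hat Q=Q$ gives the upper bounds for $\mathcal R_n$.

*Lower bounds.* Fix $A\in\mathcal A$ and $y\in\mathcal V$. Put

$$t=p_A(y_A),\qquad\epsilon=(2+|y|)^{-b-1},\qquad w=(1+\epsilon)y,\qquad\delta=\epsilon\rho/\sqrt d.$$

If $u=w_A+\epsilon e$ with $|e|\le\rho$, then $y_A=\frac1{1+\epsilon}u+\frac\epsilon{1+\epsilon}(-e)$. Log-concavity of $p_A$ gives $p_A(u)\le Ct^{1+\epsilon}\le Ct$. By Assumption 4, we also have $q\ge cq(y)$ on $\mathcal V\cap B(w,\epsilon\rho)$.

Let $\psi\ge0$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Consider the single component

$$g(u)=a\prod_{j\in A}\psi\big((u_j-w_j)/h_j\big),$$

with the following choices.

- If $\gamma_A=1/2$, take all $h_j=\delta$ and $a=c\delta^s(1+nt)^{-1/2}$. Then $\|g\|_{\mathcal H}^2\le Ca^2\delta^{-2s}$ and $\int g^2p\le Ca^2t$.
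- Otherwise take $h_X=h:=\delta(1+nt)^{-1/(2s)}$, all other $h_j=\delta$, and $a=ch^{s-1/2}$. Then $\|g\|_{\mathcal H}^2\le Ca^2h^{1-2s}$ and $\int g^2p\le Ca^2ht$.

For small $c$, both choices give $\|g\|_{\mathcal H}\le1$ and $n\int g^2p\le1$, as well as

$$\theta(g)\ge ca\,\delta^dq(y)\ge c\,\delta^{s+d}q(y)(1+nt)^{-\gamma_A}.$$

Compare the models $Y=\xi$ and $Y=g(W_A)+\xi$, with standard normal $\xi$. They have the same law of $(W,S)$. The Kullback–Leibler divergence between their data distributions is $\frac n2\int g^2p\le\frac12$. Le Cam's two-point bound yields

$$\mathcal R_n\ge c\,\theta(g)\ge c\,(2+|y|)^{-C}\frac{q(y)}{(1+np_A(y_A))^{\gamma_A}}.\tag{13}$$

Choose $A$ and $y$ that attain at least half of $r_n$ in (6). Then $q(y)\ge cn^{-1/2}$, so $|y|\le C\log n$, and (13) gives the lower bound in part 1. Choosing instead $y=0$ and a block with $\gamma_A=\gamma$ gives $\mathcal R_n\ge cn^{-\gamma}$, which completes part 3. ∎

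### A.5 Threshold Selection

**Proof of Corollary 3.** The selection probability is the indicator of a half-space or a probit function, so Assumption 3 holds. Since $\operatorname{Var}(I\mid X)>0$, the selected treatment has full support, and Assumption 4 holds.

Let $\Sigma_A=\operatorname{Cov}(W_A)$ and $\sigma_A^2=\operatorname{Var}(I\mid W_A)$. Let $a_A$ be the coefficient vector of the regression of $I$ on $W_A$. The density $p_A(u)$ is proportional to the Gaussian density of $W_A$ times $P(I\le t\mid W_A=u)$. The Gaussian tail estimate gives

$$-\log p_A(u)=\tfrac12N_A(u)+O(\langle u\rangle),\qquad N_A(u)=u^\top\Sigma_A^{-1}u+\frac{(a_A^\top u)_+^2}{\sigma_A^2}.$$

Since $\operatorname{Cov}(W_A\mid I)^{-1}=\Sigma_A^{-1}+a_Aa_A^\top/\sigma_A^2$, we have

$$\max\{N_A(u),N_A(-u)\}=u^\top\operatorname{Cov}(W_A\mid I)^{-1}u.$$

Similarly, $-\log q(y)=\frac12N_Q(y)+O(\langle y\rangle)$, where $N_Q$ is the precision form of $Q$ on $\mathcal V$. It follows that

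$$\sup_{0\ne y\in\mathcal V}\frac{N_A(y_A)}{N_Q(y)}=\frac1{\kappa_A}.$$

For every $0<\beta<\kappa$, we thus have $N_Q(y)-\beta N_A(y_A)\ge c|y|^2$, and so $q\le Cp_A^\beta$ for all blocks. This gives $r_n\le Cn^{-\min\{\beta,\gamma\}}$. If $\kappa>\gamma$, it also gives (7), and part 3 of Theorem 3 applies.

Conversely, take a block with $\kappa_A=\kappa$ and a ray on which the supremum above is attained. Along this ray, $p_A\to0$ and $\log q/\log p_A\to\kappa$. Evaluating (6) at a point of the ray with $p_A=1/n$ gives $r_n\ge n^{-\kappa+o(1)}$. Evaluating it at the origin gives $r_n\ge cn^{-\gamma}$. Part 1 of Theorem 3 completes the proof. ∎
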